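# Exact Matrix Completion with Noisy Side Information: The Rank of the Dirty Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The DirtyIMC model of Chiang, Hsieh and Dhillon writes a rank-$k$ matrix as a feature part $XMY^T$ plus a residual $N$, and penalizes both by the trace norm in the expectation that both have low rank. We ask what rank the residual actually has. For any features and all but finitely many penalty ratios, its largest possible rank is exactly $k+J_k$, where $J_k$ counts how the singular values of $X$ interlace the scaled reciprocal singular values of $Y$. This number can equal the feature dimension $d$, even for $k=1$ and nearly orthonormal features. It also governs exact recovery. For randomly oriented $n\times n$ problems with $d\le\sqrt n$, the worst-case sample complexity of DirtyIMC is $n(k+J_k)$ up to logarithmic factors. Moreover, under rotation-invariant noise, features never raise its probability of exact recovery above that of plain matrix completion, on any observation pattern. With orthonormal features, arbitrarily small generic noise doubles the rank, and one corrupted feature row can force a constant fraction of all entries to be observed.

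## 1 Introduction

Row and column features can make matrix completion much cheaper. When they span the column and row spaces of the target $R$, inductive matrix completion (IMC) recovers $R$ exactly from very few entries [12, 19]. For imperfect features, Chiang, Hsieh and Dhillon [6] introduced DirtyIMC, which fits $XMY^T+N$ with trace-norm penalties on $M$ and $N$. They proved that informative features reduce the number of entries needed for approximate recovery, and observed experimentally that the error falls to zero at every feature quality.

The model rests on the premise that the two parts of a low-rank matrix should themselves have low rank. Its factorized solver also needs this, since it matches the convex program only when the factors are at least as wide as the optimal ranks. But two matrices of high rank can have a sum of rank one, and the only evident bound is $\operatorname{rank}N\le d+k$. *What rank does the model give its residual, and when does its error become exactly zero?*

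Our contributions are as follows.

- We determine the largest rank of the residual exactly, for every pair of feature matrices (Theorem 1). We also show that small noise in orthonormal features makes it exactly $2k$ (Theorem 2).
- We show that exact recovery by DirtyIMC is at least as hard as plain completion at the rank of the residual (Theorem 3). We obtain sample complexity bounds that match up to logarithms (Theorem 4).
- We show that a few corrupted feature rows can make the cost quadratic in $n$ (Theorem 5).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, and Section 5 gives examples. All proofs are in the Appendix.

## 2 Related Work

Plain trace-norm minimization recovers an incoherent rank-$k$ matrix from $\tilde O(nk)$ random entries [4, 11, 17]. The analyses of DirtyIMC [5, 6] and the sharper generalization bounds for IMC [14] concern approximate recovery. Yang and Ma [20] treat inexact features by a nonconvex method, with an error proportional to the inexactness. To our knowledge, neither a nontrivial rank bound nor an exact-recovery theorem was known for DirtyIMC with imperfect features.

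Exact recovery with inexact subspaces has been studied for a different estimator, the weighted trace norm [8, 15], which we use for comparison. Oymak et al. [16] proved limitations of sums of norms applied to one matrix. DirtyIMC instead optimizes over decompositions, and its obstruction is different.

The dual ball of DirtyIMC consists of operators that contract two Hilbert norms at once. Such operators were studied by Donoghue [7] and Ameur [1], and their connection with Loewner's theory suggested our extremal example. We also borrow the converse of Cauchy interlacing [9], the classical sign-change argument for measures with equal moments [13], and the golfing scheme [11, 17]. Our counting lemma is in the spirit of the Greene–Kleitman theorem [10].

## 3 The Split Chosen by the Dirty Model

Let $R\in\mathbb R^{n\times n}$ have rank $k\ge1$. Let $X,Y\in\mathbb R^{n\times d}$ have full column rank, with $d+k\le n$. Given observed positions $\Omega$ and a loss $\ell$, the program of [6] is

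$$\min_{M,N}\ \sum_{(i,j)\in\Omega}\ell\big((XMY^T+N)_{ij},R_{ij}\big)+\lambda_M\|M\|_*+\lambda_N\|N\|_*. \tag{1}$$

Put $\lambda=\lambda_M/\lambda_N\in(0,\infty)$. Then (1) penalizes its estimate through the norm

$$\|R\|_\lambda=\min\{\lambda\|M\|_*+\|N\|_*:\ XMY^T+N=R\}. \tag{2}$$

We call a minimizer $(M,N)$ an *optimal split* of $R$, and $N$ its *residual*.

Let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ be linear, for example the restriction to $\Omega$. We say that *DirtyIMC recovers $R$* if $R$ is the unique solution of

$$\min_{R'}\|R'\|_\lambda\quad\text{subject to}\quad \mathcal A(R')=\mathcal A(R). \tag{3}$$

*Plain completion* is the same program with $\|R'\|_*$.

If $R$ is the only estimate returned by (1), then (3) recovers $R$, because any competitor in (3) would have the same loss and no larger penalty. Our negative results therefore apply to (1) with every loss.

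## 4 Theoretical Analysis

We first find the rank of the residual and then turn it into sample complexity.

### 4.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_X$ for the projector onto $\operatorname{col}X$, and $P_X^\perp=I-P_X$. Call $Z$ *feasible* if $\|Z\|\le1$ and $\|X^TZY\|\le\lambda$. The following is standard duality.

**Lemma 1.** *The norm $\|R\|_\lambda$ is the maximum of $\langle Z,R\rangle$ over feasible $Z$. A split $(M,N)$ and a feasible $Z$ are both optimal if and only if $\langle Z,N\rangle=\|N\|_*$ and $\langle X^TZY,M\rangle=\lambda\|M\|_*$. In that case, with $\tilde Z=X^TZY/\lambda$, the factors of the compact SVDs of $N$ and $M$ satisfy*

$$ZV_N=U_N,\quad Z^TU_N=V_N,\quad \tilde ZV_M=U_M,\quad \tilde Z^TU_M=V_M. \tag{4}$$

We call an optimal $Z$ a *certificate* for $R$.

### 4.2 Measuring the Rank of the Residual

Mark on the positive axis the $2d$ points

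$$a_i=\sigma_i(X)^2,\qquad c_j=\lambda^2/\sigma_j(Y)^2 .$$

The inequality $c_j<a_i$ says that the product of the $i$-th row feature direction and the $j$-th column feature direction is cheaper to represent in $M$ than in $N$. Call $\lambda$ *regular* if no $a_i$ equals a $c_j$. This excludes at most $d^2$ values.

**Definition.** A *chain of length* $s\ge0$ is a sequence

$$c_{j_1}<a_{i_1}<c_{j_2}<a_{i_2}<\dots<c_{j_s}<a_{i_s}.$$

The *interlacing number* $J_k=J_k(X,Y,\lambda)$ is the largest total length of $k$ chains that together use each index $i$ and each index $j$ at most once.

**Theorem 1.** *Let $\lambda$ be regular. Every matrix has a unique optimal split, and*

$$\max_{\operatorname{rank}R=k}\operatorname{rank}N=k+J_k .$$

*The maximum is attained on a nonempty open subset of the rank-$k$ matrices.*

If $\lambda>\sigma_1(X)\sigma_1(Y)$, then $J_k=0$. If $\lambda<\sigma_d(X)\sigma_d(Y)$, then $J_k=\min(k,d)$, so the residual has rank at most $2k$. Between these values $J_k$ can be as large as $d$. It depends only on the order of the marked points, so good conditioning does not keep it small.

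The same number controls the dual problem, which is the key to our upper bound on sample complexity.

**Lemma 2.** *For regular $\lambda$, every rank-$k$ matrix has a certificate of rank at most $4k+2J_k$.*

Theorem 1 describes the worst case. For orthonormal features, that case occurs whenever the noise is small and affects every direction.

**Theorem 2.** *Let $X,Y$ have orthonormal columns and let $\lambda<1$. Suppose every unit vector of $\operatorname{col}R$ makes an angle in $(0,\theta_1]$ with $\operatorname{col}X$, and every unit vector of $\operatorname{row}R$ makes an angle in $(0,\theta_2]$ with $\operatorname{col}Y$. If $\theta_1+\theta_2<\arccos\lambda$, then $\operatorname{rank}M=k$ and $\operatorname{rank}N=2k$.*

For orthonormal features and $\lambda\ge1$, the norm (2) is the trace norm. So $\lambda<1$ covers every ratio at which these features matter.

### 4.3 Sample Complexity Analysis

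Fix a triple $(R_0,X_0,Y_0)$ and a ratio $\lambda$. The *randomly oriented* problem is

$$(R,X,Y)=(O_1R_0O_2^T,\ O_1X_0,\ O_2Y_0),$$

where $O_1,O_2$ are independent Haar orthogonal matrices. This extends the random orthogonal model of [4] while preserving the quality of the features. Every rotation-invariant model, such as Gaussian factors with i.i.d. Gaussian feature noise, is a mixture of such problems.

Let $\mathsf P_r(\mathcal A)$ be the probability that plain completion recovers a randomly oriented matrix of rank $r$. It does not depend on the singular values (Lemma 5 in the Appendix).

**Theorem 3.** *Let $R_0$ have an optimal split whose residual has rank $r$. For every $\mathcal A$,*

$$\Pr[\text{DirtyIMC recovers }R]\le \mathsf P_r(\mathcal A),$$

*with equality if $r=d+k$. Moreover, $\mathsf P_r(\mathcal A)$ is nonincreasing in $r$, and it is zero if $m<r(2n-r)$.*

Since $P_X^\perp N=P_X^\perp R$, we have $r\ge k$ whenever $\operatorname{col}R\cap\operatorname{col}X=\{0\}$. This holds almost surely under Gaussian feature noise of any positive variance. Together with Theorem 2, it gives the following.

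**Corollary 1.** *Consider a randomly oriented problem with $\operatorname{col}R\cap\operatorname{col}X=\{0\}$. For every $\lambda$ and $\mathcal A$, DirtyIMC is no more likely to recover $R$ than plain completion. Under the hypotheses of Theorem 2, its success probability is at most $\mathsf P_{2k}(\mathcal A)$, with equality when $d=k$.*

When $d=k$, the success probability therefore does not improve at all as the noise tends to zero. We next give the sample complexity for general features.

**Theorem 4.** *Fix $X_0,Y_0$ and a regular $\lambda$. Put $r=k+J_k$, and orient the problem randomly.*

*(a) For a nonempty open set of rank-$k$ matrices $R_0$, DirtyIMC fails almost surely for each $\mathcal A$ with $m<r(2n-r)$.*

*(b) Let each entry be observed independently with probability $p$, where*

$$pn^2\ge C\,(nr+d^2)\log^4n$$

*and $C$ is an absolute constant. For every rank-$k$ matrix $R_0$, DirtyIMC recovers $R$ with probability at least $1-1/n$.*

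The worst-case sample complexity is thus $\tilde\Theta(n(k+J_k))$ whenever $d^2\le n(k+J_k)$. This includes all features with $d\le\sqrt n$, and all features with $J_k=d$.

Theorem 3 of [6] considers noise that is not rotation invariant, in which only $g$ items have corrupted features. There, $O(\sqrt g\,n\log n)$ entries suffice for approximate recovery. Exact recovery behaves very differently.

**Theorem 5.** *Suppose $\operatorname{row}R\subseteq\operatorname{col}Y$ and $\operatorname{col}R\subseteq\operatorname{col}X^\circ$. Let $X$ differ from $X^\circ$ only on a set $\mathcal I$ of $g$ rows, with $\operatorname{col}R\not\subseteq\operatorname{col}X$. Assume $\|P_Xe_i\|^2,\|P_Ye_i\|^2\le\mu d/n$ for all $i$, and put $\tau=\lambda/(\sigma_d(X)\sigma_d(Y))$. If $R$ solves (3) for the entries in $\Omega$, then*

$$|\Omega\cap(\mathcal I\times[n])|\ \ge\ \frac{n}{\mu d}\Big(1-\tau^2-\sqrt{g\mu d/n}\Big).$$

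For fixed $\tau<1$ and $g\mu d=o(n)$, Markov's inequality shows that constant success probability requires $\Omega(n^2/(g\mu d))$ uniform samples. With $\mu d=O(1)$, one corrupted row costs a constant fraction of the matrix, however small the corruption.

The loss under small noise comes from the estimator. Here is an elementary guarantee for the weighted program of [8], in the spirit of [8, 15].

**Proposition 1.** *Let $d=k$, $0<w\le1$, and let $R=U\Sigma V^T$ be a compact SVD. Suppose all principal angles between $\operatorname{col}U$ and $\operatorname{col}X$, and between $\operatorname{col}V$ and $\operatorname{col}Y$, have tangent at most $w^2$. Suppose $\|P_U^\perp HP_V^\perp\|_F\ge\alpha\|H\|_F$ on $\ker\mathcal A$, with $\alpha>4w+4\sqrt k\,w^2$. Then $R$ is the unique minimizer of*

$$\|(wP_X+P_X^\perp)\,R'\,(wP_Y+P_Y^\perp)\|_*\quad\text{subject to}\quad\mathcal A(R')=\mathcal A(R).$$

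Our results concern exact recovery with $\lambda$ fixed in advance, and are consistent with the approximate-recovery gains in [6]. The open set in Theorem 1 may be small. We have not optimized the logarithms or the $d^2$ term in Theorem 4.

## 5 Worked Examples

The examples below are exact; we report no numerical experiments.

**A rank-one matrix with an invertible residual.** Take $\lambda=1$ and

$$X=\begin{pmatrix}1&0\\1&1\\0&1\end{pmatrix},\quad Y=\begin{pmatrix}1&-1\\0&1\\0&0\end{pmatrix},\quad M=\begin{pmatrix}34&10\\10&3\end{pmatrix},\quad N=\begin{pmatrix}74&74&14\\74&77&15\\14&15&3\end{pmatrix}.$$

Then $XMY^T+N=(14,15,3)^T(7,6,1)$. Both $M$ and $N$ are positive definite and $X^TY=I$, so $Z=I$ certifies this split. The chain is $\frac{3-\sqrt5}2<1<\frac{3+\sqrt5}2<3$.

**Nearly orthonormal features.** Let $X$ and $Y$ both have singular values $(1+\epsilon)^i$ for $i=1,\dots,d$, and let $\lambda=(1+\epsilon)^{d+1/2}$. Then $J_1=d$ for every $\epsilon>0$. So there are randomly oriented rank-one problems on which DirtyIMC needs $\Omega(nd)$ entries, while plain completion needs $\tilde O(n)$. For $d=n-1$, DirtyIMC fails almost surely if even one entry is missing.

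**Vanishing noise.** Take $d=k$ in Theorem 2 and orient the problem randomly. DirtyIMC fails almost surely on every pattern with fewer than $4k(n-k)$ entries. In contrast, observe the first $k$ rows and columns, which contain $k(2n-k)$ entries. Almost surely no nonzero matrix $UF^T+GV^T$ vanishes on them, so $\alpha>0$ in Proposition 1. The weighted program with $w^2=\tan\max(\theta_1,\theta_2)$ then succeeds with probability tending to one as the angles tend to zero.

For Gaussian measurements and rank proportional to $n$, plain completion has its transition at $\psi(k/n)n^2$ for an explicit function $\psi$ [2]. Corollary 1 places the transition of DirtyIMC in this example at $\psi(2k/n)n^2$.

## Appendix: Proofs

### Proof of Lemma 1

The unit ball of (2) is the convex hull of $\{N:\|N\|_*\le1\}$ and $\{XMY^T:\lambda\|M\|_*\le1\}$, so its polar is the feasible set. The criterion is the equality case of

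$$\langle Z,R\rangle=\langle Z,N\rangle+\lambda\langle\tilde Z,M\rangle\le\|N\|_*+\lambda\|M\|_* .$$

Equality forces $u^TZv=1$ for each singular pair $(u,v)$ of $N$. Since $\|Z\|\le1$, this gives $Zv=u$ and $Z^Tu=v$. The same applies to $\tilde Z$ and $M$. □

For an optimal split and a certificate $Z$, we will write

$$L=XMY^T,\qquad A=XX^T,\qquad B=YY^T/\lambda^2,\qquad S=Z^TAZ.$$

Since $AZY=\lambda X\tilde Z$ and $BSY=Y\tilde Z^T\tilde Z$, equation (4) gives two facts.

- **(F1)** $Z$ maps $\operatorname{row}N$ isometrically onto $\operatorname{col}N$, with inverse $Z^T$.
- **(F2)** $AZ$ maps $\operatorname{row}L$ bijectively onto $\operatorname{col}L$, and $BSv=v$ for $v\in\operatorname{row}L$.

### Proof of Theorem 1

A *cut* is a set

$$E=(\xi_1,\xi_2)\cup\dots\cup(\xi_{2b-1},\xi_{2b})\cup(\xi_{2b+1},\infty),\qquad 0<\xi_1<\dots<\xi_{2b+1},\quad b\ge0.$$

Its *cost* is $\kappa(E)=kb+\#\{i:a_i\in E\}+\#\{j:c_j\notin E\}$.

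**Lemma 3.** *For any $\lambda>0$ and any cut $E$, every optimal split of a rank-$k$ matrix has $\operatorname{rank}N\le k+\kappa(E)$.*

*Proof.* Let $r=\operatorname{rank}N$ and $r'=\operatorname{rank}L$. Put $\beta_1=\dim(\operatorname{col}N\cap\operatorname{col}L)$ and $\beta_2=\dim(\operatorname{row}N\cap\operatorname{row}L)$. Concatenating rank factorizations writes $N+L$ as a product with inner dimension $r+r'$, whose factors have ranks $r+r'-\beta_1$ and $r+r'-\beta_2$. Sylvester's inequality gives $k\ge r+r'-\beta_1-\beta_2$. By (F2), the subspace

$$\mathcal K=\{v\in\operatorname{row}L\cap\operatorname{row}N:\ AZv\in\operatorname{col}N\}$$

has dimension at least $\beta_1+\beta_2-r'\ge r-k$. By (F1) and (F2), every $v\in\mathcal K$ satisfies

$$Sv\in\operatorname{row}N,\qquad ZSv=AZv,\qquad BSv=v. \tag{5}$$

Let $B^+$ be the pseudoinverse of $B$. Its eigenvalues on $\operatorname{col}Y$ are the $c_j$. Impose the following conditions on $v\in\operatorname{row}N$:

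1. The vectors $v,Sv,\dots,S^bv$ lie in $\mathcal K$.
2. The vector $Zv$ is orthogonal to the eigenvectors of $A$ with eigenvalue in $E$.
3. The vector $v$ is orthogonal to the eigenvectors of $B^+$ with eigenvalue $c_j\notin E$.

Each membership in condition 1 adds at most $k$ linear constraints, because the previous one puts the next vector in $\operatorname{row}N$. So there are at most $k+\kappa(E)$ constraints in all. If $r>k+\kappa(E)$, some $v\ne0$ satisfies them.

For this $v$, equation (5) and the inclusion $\mathcal K\subseteq\operatorname{col}Y$ give

$$ZS^iv=A^iZv,\qquad P_YS^iv=(B^+)^iv\qquad(0\le i\le b+1),$$

and $S^iv\in\operatorname{col}Y$ for $i\le b$. By (F1), for $i\le b$ and $j\le b+1$,

$$\langle Zv,A^{i+j}Zv\rangle=\langle S^iv,S^jv\rangle=\langle v,(B^+)^{i+j}v\rangle .$$

Hence $\langle Zv,h(A)Zv\rangle=\langle v,h(B^+)v\rangle$ for $h(x)=\prod_{l=1}^{2b+1}(x-\xi_l)$. This polynomial is positive exactly on $E$. Condition 2 makes the left side nonpositive. Condition 3 and $0\ne v\in\operatorname{col}Y$ make the right side positive, a contradiction. □

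**Lemma 4.** *For regular $\lambda$, some cut has $\kappa(E)\le J_k$.*

*Proof.* Scan the marked points from left to right with $k$ slots, initially empty. At a point $c_j$, fill an empty slot if there is one. At a point $a_i$, empty a filled slot if there is one. A point at which this is impossible is *rejected*; the others are *accepted*. The completed pairs of each slot form a chain, so at most $J_k$ of the $a_i$ are accepted.

List the rejected points in order, adding a fictitious rejected $a$ at $0$ and a fictitious rejected $c$ at $\infty$. Whenever a listed point is followed by one of the other type, put a breakpoint immediately to its right. This gives an odd number of breakpoints, and hence a cut $E$. All slots are empty at odd breakpoints and full at even ones. Every $a_i\in E$ and every $c_j\notin E$ is accepted.

On $(0,\xi_1]$, equally many $a$'s and $c$'s are accepted. On each $[\xi_{2l},\xi_{2l+1}]$, exactly $k$ more $a$'s than $c$'s are accepted. The total number of accepted $a$'s is therefore $\kappa(E)$. □

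Lemmas 3 and 4 prove the upper bound.

**Uniqueness.** Let $(M,N)$ and $(M',N')$ be optimal splits and let $Z$ be a certificate. Put $D=N-N'=X(M'-M)Y^T$. By (4), $Z^TD$ is symmetric and $ZZ^TD=D=DZ^TZ$. Thus $\operatorname{col}(Z^TD)=\operatorname{row}D$, and (F1) holds with $D$ in place of $N$. The same argument for $\tilde Z$ and $M'-M$ gives (F2) with $D$ in place of $L$.

The symmetric matrix $S$ therefore preserves $\operatorname{row}D$. If $D\ne0$, it has an eigenvector $v$ there, say $Sv=xv$. From $BSv=v$ we get $x=c_j$ for some $j$. From $AZv=ZSv=xZv$ we get $x=a_i$ for some $i$. This contradicts regularity.

**Attainment for one chain.** Relabel a chain as $0=a_0<c_1<a_1<\dots<c_s<a_s$. Put

$$\omega(x)=\prod_{j=1}^s(x-c_j),\qquad \chi(x)=\prod_{i=0}^s(x-a_i).$$

On polynomials of degree at most $s$, define

$$\langle f,g\rangle=\sum_{i=0}^s\frac{f(a_i)g(a_i)}{\omega(a_i)\chi'(a_i)}.$$

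Both factors in each denominator have sign $(-1)^{s-i}$, so this is an inner product. Identify the space isometrically with $\mathbb R^{s+1}$.

Let $\hat A$ be the operator that multiplies the value at $a_i$ by $a_i$. It is symmetric with eigenvalues $a_0,\dots,a_s$. On the subspace $\mathcal H$ of polynomials of degree below $s$, it is multiplication by $x$.

Lagrange interpolation gives $\sum_i g(a_i)/\chi'(a_i)=0$ for $g\in\mathcal H$, so $\omega\perp\mathcal H$. Since

$$x\,\frac{\omega}{x-c_j}=c_j\,\frac{\omega}{x-c_j}+\omega,$$

the compression of $\hat A$ to $\mathcal H$ has eigenvalues $c_j$. Let $y_j$ be corresponding orthonormal eigenvectors. Choose $\hat X\in\mathbb R^{(s+1)\times s}$ with $\hat X\hat X^T=\hat A$, and let $\hat Y$ have columns $\lambda y_j/\sqrt{c_j}$. These matrices have the singular values prescribed by the chain, and $Q=\hat X^T\hat Y/\lambda$ is orthogonal.

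Now set

$$v=\prod_{l=1}^s(x+l),\qquad \phi_l=\frac{v}{x+l}\in\mathcal H,\qquad u=v+\sum_l\hat A\phi_l .$$

Using $v=\hat A\phi_l+l\phi_l$, we obtain

$$uv^T=\underbrace{vv^T+\sum_l(\hat A\phi_l)(\hat A\phi_l)^T}_{\hat N}\ +\ \hat A\sum_l l\,\phi_l\phi_l^T .$$

The $\phi_l$ form a basis of $\mathcal H$, so the $x\phi_l$ span the polynomials vanishing at $0$. Since $v(0)\neq0$, the matrix $\hat N$ is positive definite.

Write $\sum_l l\phi_l\phi_l^T=\hat Y\Gamma\hat Y^T$ with $\Gamma\succeq0$. The last term above is then $\hat X\hat M\hat Y^T$ with $\hat M=\lambda Q\Gamma$. The matrix $Z=I$ is feasible, and

$$\langle I,\hat N\rangle=\|\hat N\|_*,\qquad \langle\lambda Q,\hat M\rangle=\lambda^2\operatorname{tr}\Gamma=\lambda\|\hat M\|_* .$$

By Lemma 1, this is an optimal split of a rank-one matrix, with residual of rank $s+1$. For $s=0$, take the $1\times1$ matrices $R=N=Z=1$.

**Attainment in general.** Take $k$ chains of total length $J_k$. Assign to each chain its singular vectors of $X$ and $Y$, one unit vector in $(\operatorname{col}X)^\perp$, and one in $(\operatorname{col}Y)^\perp$. The added vectors can be chosen orthonormal because $d+k\le n$.

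In suitable orthonormal bases, $X$ and $Y$ are then block diagonal, with one block $\hat X$ or $\hat Y$ per chain and a leftover block. Take direct sums of the splits and certificates above, with zeros on the leftover block. By Lemma 1, this gives a rank-$k$ matrix whose residual has rank $k+J_k$.

Finally, $M$ is the unique minimizer of the jointly continuous function $\lambda\|M\|_*+\|R-XMY^T\|_*$, and $\lambda\|M\|_*\le\|R\|_*$. So the split is continuous in $R$. Rank is lower semicontinuous, so the maximum is attained on an open set. □

### Proof of Lemma 2

We enlarge $Y$ until most of its singular values coincide, while barely changing the norm of $R$.

Fix a cut $E$ from Lemma 4. If $c_j\in E$, let $f_j$ be the smallest $c_{j'}$ in the same interval of $E$. Otherwise let $f_j=c_j$. Consider the compact set

$$\mathcal Y=\{Y'\in\mathbb R^{n\times d}:\ Y'Y'^T\succeq YY^T,\ \ \sigma_j(Y')^2\le\lambda^2/f_j\ \text{for all }j\},$$

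which contains $Y$. For $Y'\in\mathcal Y$, the points $c_j'=\lambda^2/\sigma_j(Y')^2$ lie in $[f_j,c_j]$, so the cost of $E$ is unchanged. By Lemma 3, which does not need regularity, every optimal split for $(X,Y')$ has

$$\operatorname{rank}M\le k+\operatorname{rank}N\le2k+J_k .$$

The row spaces of all these optimal $M$ together span a space of dimension at most $2k+J_k$. Indeed, an average of optimal splits is optimal. By (4), each $\tilde Z^TM$ is positive semidefinite with range $\operatorname{row}M$, so averaging adds row spaces.

Let $F(Y')$ be the norm (2) of $R$ with features $(X,Y')$. It is continuous in $Y'$. For $\delta>0$, let $Y'$ maximize $F(Y')+\delta\|Y'\|_F^2$ over $\mathcal Y$. Call $j$ *free* if $c_j'\notin\{f_1,\dots,f_d\}$. We claim that at most $2k+J_k$ indices are free.

Otherwise, the span of the free right singular vectors of $Y'$ contains a unit vector $z$ with $Mz=0$ for every optimal $M$. Put $Y_\epsilon=Y'(I+\epsilon zz^T)$. Then

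$$Y_\epsilon Y_\epsilon^T=Y'Y'^T+(2\epsilon+\epsilon^2)(Y'z)(Y'z)^T.$$

Only the free singular values move, so $Y_\epsilon\in\mathcal Y$ for small $\epsilon>0$.

If $(M_\epsilon,N_\epsilon)$ is optimal for $Y_\epsilon$, then $(M_\epsilon(I+\epsilon zz^T),N_\epsilon)$ is a split for $Y'$. Hence

$$F(Y')\le F(Y_\epsilon)+\lambda\epsilon\|M_\epsilon z\| .$$

The $M_\epsilon$ are bounded and their limit points are optimal for $Y'$, so $M_\epsilon z\to0$. Thus $F$ decreases by at most $o(\epsilon)$, while the second term of the objective increases by at least $2\delta\epsilon\|Y'z\|^2$. This contradicts maximality and proves the claim.

Let $\Pi$ project onto the sum of the projections of $\operatorname{row}R$ onto the eigenspaces of $Y'Y'^T$. The kernel contributes at most $k$ dimensions, as does each of the at most $b+1$ values $f_j\in E$. Counting the remaining eigenvalues with multiplicity gives

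$$\operatorname{rank}\Pi\le k+k(b+1)+\#\{j:c_j\notin E\}+(2k+J_k)\le4k+2J_k .$$

We have $R\Pi=R$. Also $\Pi Y'Y'^T\Pi\preceq Y'Y'^T$, because $\Pi$ commutes with $Y'Y'^T$. So if $Z$ is a certificate for $(X,Y')$, then so is $Z\Pi$. Since $YY^T\preceq Y'Y'^T$, the matrix $Z\Pi$ is also feasible for $(X,Y)$, and

$$\langle Z\Pi,R\rangle=F(Y')\ge F(Y)-\delta\max_{\mathcal Y}\|\cdot\|_F^2 .$$

Any limit point of $Z\Pi$ as $\delta\to0$ is the required certificate. □

### Proof of Theorem 2

The space $P_X\operatorname{col}R\oplus P_X^\perp\operatorname{col}R$ has dimension $2k$, contains $\operatorname{col}R$, and is invariant under $P_X$. The same holds on the row side. Projecting a split onto these two spaces does not increase its cost. By uniqueness, we may therefore assume $n=2k$, $d=k$ and $X=Y=\binom I0$.

The lower right $k\times k$ block of $R$ is invertible. Its Schur complement in $R$ is zero, so its Schur complement in $N$ is $-M$. Hence $\operatorname{rank}N=k+s$, where $s=\operatorname{rank}M$. By dimension, $\operatorname{col}N=\operatorname{col}R+\operatorname{col}L$, and likewise for rows.

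Suppose $s<k$, and let $Z$ be a certificate. Since $2s<k+s$, there is a unit $v\in\operatorname{row}N$ orthogonal to $\operatorname{row}L$ and $Z^T\operatorname{col}L$. By (F1), $u=Zv$ is a unit vector of $\operatorname{col}N$ orthogonal to $\operatorname{col}L$ and $Z\operatorname{row}L$.

Let $\mathcal W=\operatorname{col}N\cap(\operatorname{col}X)^\perp$. As $P_X$ maps $\operatorname{col}R$ bijectively onto $\operatorname{col}X$, we have $\operatorname{col}N=\operatorname{col}R\oplus\mathcal W$ and $\dim\mathcal W=s$.

For $y\in\operatorname{row}L$, equation (4) shows that $P_XZy$ lies in $\operatorname{col}L$ and has norm $\lambda\|y\|$, whereas $\|Zy\|=\|y\|$. So $y\mapsto Zy-P_XZy$ maps $\operatorname{row}L$ injectively into $\mathcal W$, and hence onto it. It follows that $u\perp\mathcal W$.

Write $u=u_0+u_1$ with $u_0\in\operatorname{col}R$ and $u_1\in\mathcal W$. Then $\|u_0\|\ge1$, so $\|P_Xu\|=\|P_Xu_0\|\ge\cos\theta_1$. Symmetrically, $\|P_Yv\|\ge\cos\theta_2$.

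Let $x,y$ be the normalizations of $P_Xu,P_Yv$. The matrix $Z-uv^T=(I-uu^T)Z(I-vv^T)$ is a contraction from $v^\perp$ to $u^\perp$. Therefore

$$x^TZy\ge\cos\theta_1\cos\theta_2-\sin\theta_1\sin\theta_2=\cos(\theta_1+\theta_2)>\lambda .$$

This contradicts feasibility, so $s=k$. □

### Proof of Theorem 3

Call a matrix *good* if plain completion recovers it from $\mathcal A$.

**Lemma 5.** *Whether a matrix with compact SVD $U\Sigma V^T$ is good depends only on $UV^T$. The probability $\mathsf P_r(\mathcal A)$ is nonincreasing in $r$ and vanishes if $m<r(2n-r)$. Almost surely, if a randomly oriented rank-$r$ matrix is good, then so are all nearby rank-$r$ matrices.*

*Proof.* Let $N=U\Sigma V^T$ be good and let $N'=UGV^T$ with $G\succeq0$. For small $\epsilon>0$,

$$\|N\|_*=\|N-\epsilon N'\|_*+\epsilon\|N'\|_* .$$

If $H\in\ker\mathcal A$ and $\|N'+H\|_*\le\|N'\|_*$, then $\|N+\epsilon H\|_*\le\|N\|_*$, so $H=0$. Thus $N'$ is good. Taking $G$ invertible gives the first claim, and taking $G$ to be a coordinate projection gives monotonicity.

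The good rank-$r$ partial isometries form a semialgebraic set, by the Tarski–Seidenberg theorem. The relative boundary of a semialgebraic subset of a semialgebraic manifold has smaller dimension [3, Chapter 2], so here it has Haar measure zero. Since $U\Sigma V^T\mapsto UV^T$ is continuous at fixed rank, the last claim follows.

If $\mathsf P_r(\mathcal A)>0$, then $\mathcal A$ is therefore injective on a nonempty open subset of the rank-$r$ manifold. That manifold has dimension $r(2n-r)$, so invariance of domain gives $m\ge r(2n-r)$. □

Let $(M,N)$ be the rotated optimal split. If $\|N+H\|_*\le\|N\|_*$, then $\|R+H\|_\lambda\le\|R\|_\lambda$. So $N$ is good whenever DirtyIMC recovers $R$. As $N$ is randomly oriented, the inequality follows.

Now let $r=d+k$. By dimension, $\operatorname{col}N=\operatorname{col}R+\operatorname{col}X$ and $\operatorname{row}N=\operatorname{row}R+\operatorname{col}Y$. Every certificate agrees with $Z=U_NV_N^T$ on $\operatorname{row}N$, so $Z$ is itself a certificate. With probability $\mathsf P_r(\mathcal A)$, all rank-$r$ matrices near $Z$ are good. Assume this event.

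Let $H\in\ker\mathcal A$ satisfy $\|R+H\|_\lambda\le\|R\|_\lambda$. Take an optimal split $(M',N')$ of $R+H$, and put $D=R-XM'Y^T=N'-H$. Then

$$\|N'\|_*\le\langle Z,R\rangle-\lambda\|M'\|_*\le\langle Z,D\rangle .$$

The column and row spaces of $D$ lie in those of $Z$. So for small $\epsilon>0$, the matrix $W=Z+\epsilon D$ has rank $r$ and is good. But

$$\|W+\epsilon H\|_*=\|Z+\epsilon N'\|_*\le r+\epsilon\langle Z,D\rangle=\langle Z,W\rangle\le\|W\|_* .$$

Hence $H=0$, and DirtyIMC recovers $R$. □

### Proof of Theorem 4

Part (a) follows from Theorems 1 and 3. For (b), we apply the golfing scheme [11, 17] to the certificate of Lemma 2. Below, $C_1,C_2,\dots$ are absolute constants.

**The subspace.** Choose a certificate of rank at most $4r$ for the unrotated problem, and let $Z_0$ be its rotation. Put $\mathcal U=\operatorname{col}Z_0$, $\mathcal V=\operatorname{row}Z_0$, $\mathcal U'=P_{\mathcal U}^\perp\operatorname{col}X$ and $\mathcal V'=P_{\mathcal V}^\perp\operatorname{col}Y$. Define complementary orthogonal projections on matrices by

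$$\mathcal QH=P_{\mathcal U}^\perp HP_{\mathcal V}^\perp-P_{\mathcal U'}HP_{\mathcal V'},\qquad\mathcal P=\mathrm{Id}-\mathcal Q .$$

Then $\|\mathcal QH\|\le2\|H\|$ and $\mathcal PZ_0=Z_0$.

Any $W$ in the range of $\mathcal Q$ satisfies $X^TWY=0$, and its column and row spaces are orthogonal to those of $Z_0$. So $Z_0+W$ is feasible if $\|W\|\le1$. Also $\langle W,R\rangle=0$, because $\operatorname{col}N\subseteq\mathcal U$.

A uniform unit vector has inner product at most $C_1\sqrt{\log n/n}$ in absolute value with a fixed unit vector, except with probability $n^{-10}$. Apply this to the rows of $O_1,O_2$ and to bases of the four unrotated subspaces. Apply it once more, conditionally on $O_2$, to the entries of $Z_0$. With probability at least $1-1/(2n)$,

$$\max_{i,j}\|\mathcal P(e_ie_j^T)\|_F^2\le\nu:=C_2\Big(\frac rn+\frac{d^2}{n^2}\Big)\log^2n,\qquad \|Z_0\|_\infty\le C_2\frac{\sqrt r\log n}{n},$$

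where $\|\cdot\|_\infty$ is the largest absolute entry. Condition on such an orientation.

**Concentration.** Let $t=\lceil\log_2(4n)\rceil$ and $q=p/t$. We may couple $\Omega$ to contain $t$ independent Bernoulli($q$) samples $\Omega_1,\dots,\Omega_t$. Let $\mathcal R_s$ keep the entries in $\Omega_s$, multiplied by $1/q$, and set the others to zero.

We use the matrix Bernstein inequality [18] in the following form. Consider independent centered matrices $F_l$ of dimensions at most $n^2$, with $\|F_l\|\le\beta$ and $\|\sum\mathbb EF_lF_l^T\|,\|\sum\mathbb EF_l^TF_l\|\le\sigma^2$. Their sum has norm at most $C_3(\sigma\sqrt{\log n}+\beta\log n)$, except with probability $n^{-10}$.

For fixed $G=\mathcal PG$, each quantity below is such a sum over the $n^2$ positions.

| Quantity | $\beta$ | $\sigma^2$ |
|---|---|---|
| $\mathcal P\mathcal R_s\mathcal P-\mathcal P$ | $\nu/q$ | $\nu/q$ |
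| one entry of $\mathcal P\mathcal R_sG-G$ | $\nu\lVert G\rVert_\infty/q$ | $\nu\lVert G\rVert_\infty^2/q$ |
| $\mathcal R_sG-G$ | $\lVert G\rVert_\infty/q$ | $n\lVert G\rVert_\infty^2/q$ |

For large $C$, this gives

$$\|\mathcal P\mathcal R_s\mathcal P-\mathcal P\|\le\tfrac12,\qquad\|\mathcal P\mathcal R_sG-G\|_\infty\le\tfrac12\|G\|_\infty,\qquad\|\mathcal R_sG-G\|\le C_4\sqrt{\tfrac{n\log n}q}\,\|G\|_\infty. \tag{6}$$

**The construction.** Set $G_0=Z_0$, $G_s=G_{s-1}-\mathcal P\mathcal R_sG_{s-1}$ and $Z=\sum_{s=1}^t\mathcal R_sG_{s-1}$. Since $G_{s-1}$ is independent of $\Omega_s$, the bounds (6) hold with $G=G_{s-1}$ for all $s$, with probability at least $1-1/(2n)$. The matrix $Z$ is supported on $\Omega$, and

$$\mathcal PZ=Z_0-G_t,\qquad\|G_t\|_F\le\frac1{4\sqrt n},\qquad\|\mathcal QZ\|\le4C_4\sqrt{\frac{n\log n}q}\,\|Z_0\|_\infty\le\frac12 .$$

Let $H\ne0$ vanish on $\Omega$. Then $\mathcal PH=-\mathcal QH$ on $\Omega_1$, so the first bound in (6) gives

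$$\|\mathcal PH\|_F\le\sqrt{2/q}\,\|\mathcal QH\|_F\le\sqrt{2n}\,\|\mathcal QH\|_F .$$

In particular $\mathcal QH\ne0$. Test $R+H$ against the feasible matrix $Z_0+\mathcal QZ+\mathcal QH/(2\|\mathcal QH\|_F)$. Since $Z_0+\mathcal QZ=Z+G_t$ and $\langle Z,H\rangle=0$,

$$\|R+H\|_\lambda-\|R\|_\lambda\ge\langle G_t,\mathcal PH\rangle+\tfrac12\|\mathcal QH\|_F\ge\Big(\tfrac12-\tfrac{\sqrt2}4\Big)\|\mathcal QH\|_F>0 .$$

So $R$ is the unique solution of (3). □

### Proof of Theorem 5

Since $R$ solves (3), it has a certificate $Z$ supported on $\Omega$. Take an optimal split. Its residual is nonzero, with $\operatorname{row}N\subseteq\operatorname{col}Y$ and $\operatorname{col}N\subseteq\operatorname{col}X+\mathbb R^{\mathcal I}$.

Choose a unit $v\in\operatorname{row}N$. By (F1), $u=Zv$ is a unit vector of the form $x+z$, with $x\in\operatorname{col}X$ and $z$ supported on $\mathcal I$. Feasibility gives $\|P_Xu\|\le\|P_XZP_Y\|\le\tau$.

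Put $\eta=\sqrt{g\mu d/n}$; we may assume $\eta<1$. Then $|\langle x,z\rangle|\le\eta\|x\|\|z\|$, so $\|x\|^2+\|z\|^2\le1/(1-\eta)$. By Cauchy–Schwarz,

$$1=\big(\langle u,x\rangle+\langle u,z\rangle\big)^2\le\frac{\tau^2+\sum_{i\in\mathcal I}u_i^2}{1-\eta}.$$

Each row of $Z$ has norm at most one, and $v_j^2\le\mu d/n$. Hence

$$1-\eta-\tau^2\le\sum_{i\in\mathcal I}u_i^2\le\sum_{i\in\mathcal I}\ \sum_{j:(i,j)\in\Omega}v_j^2\le\frac{\mu d}{n}\,|\Omega\cap(\mathcal I\times[n])| .$$

Rearranging proves the theorem. □

### Proof of Proposition 1

Let $W_1,W_2$ be the two weight matrices, and let $\Pi_1,\Pi_2$ project onto the column and row spaces of $W_1RW_2$. Applying $W_1$ divides the tangent of the angle to $\operatorname{col}X$ by $w$. So $\|\Pi_1-P_X\|\le w$, and also $\|P_U-P_X\|\le w$. Therefore

$$\|\Pi_1W_1\|\le2w,\qquad\|\Pi_1^\perp W_1-P_U^\perp\|\le2w,$$

and likewise on the row side.

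The trace norm of a block matrix is at least the sum of the trace norms of its diagonal blocks. For $0\ne H\in\ker\mathcal A$, this gives

$$\begin{aligned}\|W_1(R+H)W_2\|_*-\|W_1RW_2\|_*&\ge\|\Pi_1^\perp W_1HW_2\Pi_2^\perp\|_*-\|\Pi_1W_1HW_2\Pi_2\|_*\\&\ge\big(\alpha-4w-4\sqrt k\,w^2\big)\|H\|_F>0 .\end{aligned}$$

So $R$ is the unique minimizer. □
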